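# On the Complexity of Guessing a Single Winner for Multiwinner Voting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a given candidate belongs to an optimal Chamberlin–Courant or Monroe committee is known to be $\Theta_2^P$-complete. We ask for much less: the algorithm may pick the candidate itself, and it only has to predict her fate better than a lottery does. We study worst-case guarantees over elections with $m$ candidates, $n=\mathrm{poly}(m)$ voters, and a unique optimal committee whose size is a fixed fraction $\rho$ of $m$.

Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm names a winner with probability $\rho+1/\mathrm{poly}(m)$, or a loser with probability $1-\rho+1/\mathrm{poly}(m)$. This holds for both rules, with approval ballots and with $\ell_1$ and $\ell_\infty$ Borda misrepresentation. Assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, we then count the NP oracle calls needed to beat the lottery by a small constant. For the approval and $\ell_1$ rules the answer is $\Theta(\log m)$, the same order as for an exact solution. For $\ell_\infty$ Chamberlin–Courant it is $\log_2\log_2 n\pm O(1)$. Under the same assumption, the known $\Theta_2^P$-hardness for this last rule does not extend to committees of linear size.

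## 1 Introduction

A multiwinner rule selects $k$ out of $m$ candidates using the preferences of $n$ voters. The rules of Chamberlin and Courant [1983] (CC) and Monroe [1995] assign a committee member to each voter and minimize the resulting dissatisfaction. Monroe's rule also requires the members to have equal loads. Each rule has an approval version, an $\ell_1$-Borda version and an $\ell_\infty$-Borda version. We refer to these as *the six rules*, and call the four approval and $\ell_1$ rules *additive*.

Computing optimal committees is NP-hard [Procaccia et al., 2008; Lu and Boutilier, 2011; Betzler et al., 2013], although total voter satisfaction can be approximated well [Skowron et al., 2015]. A candidate, however, wants to know whether she is elected. This is the Candidate Winner problem. Improving on Bredereck et al. [2017], Sonar, Dey and Misra [2020] showed that it is $\Theta_2^P$-complete for all six rules. They took this as a hint that heuristics will do poorly, and proposed studying their performance.

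Completeness leaves considerable room for heuristics. It concerns one designated candidate, and the reductions of Sonar et al. contain many candidates who obviously win or obviously lose. One might hope that every election has some candidate about whom an informed guess can be made, perhaps after a few calls to a SAT solver.

The closest earlier work on such questions concerns approximating NP witnesses in Hamming distance. Kumar and Sivakumar [1999] proved hardness for witnesses protected by error-correcting codes. Feige, Langberg and Nissim [2000] treated natural problems, including Set Cover, which underlies approval CC. Sheldon and Young [2013] showed for several natural problems that it is hard to get $N/2+N^{\varepsilon}$ of the $N$ witness bits right. These bounds concern the average bit and allow some bits to be easy. They also do not cover algorithms with an NP oracle.

**Our Contribution.** Fix a rational $\rho\in(0,1)$. A *$\rho$-election* for a rule has $k=\rho m$ and exactly one optimal committee. A *$t$-bet* names at most $t$ candidates and makes a claim about which of them are elected, such as "$c$ wins", "$c$ loses" or "one of these five wins". The *advantage* of an algorithm is the probability that its bet is true of the optimal committee, minus the probability that it is true of a uniformly random committee. Logarithms are binary.

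*Guessing without an oracle.* The lottery is essentially the best worst-case heuristic.

**Theorem 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix one of the six rules and constants $c,\varepsilon>0$ and $t\ge1$. No randomized polynomial-time algorithm achieves, on all sufficiently large $\rho$-elections, advantage $(nm)^{-c}$ with $1$-bets, or advantage $\varepsilon$ with $t$-bets.*

*Guessing with an oracle.* Binary search on the score decides Candidate Winner with $O(\log nm)$ NP calls, which gives advantage at least $\min(\rho,1-\rho)$. For the additive rules, logarithmically many calls are needed even for a small advantage.

**Theorem 2.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Fix an additive rule and constants $\varepsilon>0$ and $t\ge1$. No randomized polynomial-time algorithm with at most $\frac1{10}\log m$ adaptive NP calls achieves, on all sufficiently large $\rho$-elections, advantage $m^{-1/20}$ with $1$-bets, or advantage $\varepsilon$ with $t$-bets.*

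For $\ell_\infty$-CC the threshold is exponentially lower, and we locate it up to an additive constant.

**Theorem 3.** *For $\ell_\infty$-Borda CC with $k=\rho m$, Candidate Winner is decidable in polynomial time with $\log\log n+O(1)$ NP calls. If $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, then for every $\varepsilon>0$ there is a $c$ such that no randomized polynomial-time algorithm with at most $\log\log n-c$ adaptive NP calls achieves advantage $\varepsilon$ with $1$-bets on all sufficiently large $\rho$-elections. The lower bound also holds for $\ell_\infty$-Borda Monroe.*

All the lower bounds hold with $n$ bounded by a polynomial in $m$. The assumption $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$ holds unless the polynomial hierarchy collapses.

Two obstacles shape the proofs. Reductions for Borda scores usually rely on filler candidates, but a filler is an easy loser. Similarly, no auxiliary variable of a reduction may have a predictable value. Section 3 removes both obstacles, and Sections 4 and 5 prove the theorems.

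## 2 Preliminaries

We write $[a]=\{1,\dots,a\}$. A *committee* is a set of $k$ candidates.

**The rules.** For rankings, the dissatisfaction of a voter with a candidate $c$ is the number of candidates she ranks above $c$. For approval ballots it is $0$ if she approves $c$ and $1$ otherwise. The additive rules sum the dissatisfactions of the voters with their representatives, and the $\ell_\infty$ rules take the maximum.

The CC score of a committee assigns every voter to her favorite member. The Monroe score uses the best assignment in which each member receives $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters. Thus the Monroe score is at least the CC score. In particular, a unique CC winner whose two scores agree is also the unique Monroe winner.

Sonar et al. require in addition that each member of a CC committee represent somebody. For $n\ge k$ that score lies between the two above, so our lower bounds apply to it as well. The upper bound in Theorem 3 and Corollary 2 refer to the usual definition given here.

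**Bets.** Formally, a $t$-bet is a pair $\beta=(T,\mathcal F)$, where $T$ is a set of at most $t$ candidates and $\mathcal F\subseteq 2^T$. Its gain on a committee $W$ is
$$\mathrm{gain}(\beta,W)=\mathbf 1[W\cap T\in\mathcal F]-\Pr[\Lambda\cap T\in\mathcal F],$$
where $\Lambda$ is a uniformly random committee. The advantage is the expected gain on the optimal committee. A bet with $T=\emptyset$ has gain $0$.

**Groups.** Fix integers $b,B$ with $b/B=\rho$, and put $g=B-b$ and $Q=\binom Bb$. Our candidates will form $N$ disjoint groups $C_1,\dots,C_N$ of size $B$, and $k=bN$. Write $C_I=\bigcup_{v\in I}C_v$.

A committee is *balanced* if it has $b$ members in each group. Identify the $b$-subsets of each group with $\mathbb Z_Q$. The balanced committees are then indexed as $W(y)$ for $y\in\mathbb Z_Q^N$. For $\sigma\in\mathbb Z_Q^I$, let $H_\sigma$ consist of the $|I|g$ candidates of $C_I$ that $\sigma$ does not select. Note that $W(y)$ misses $H_\sigma$ exactly when $y|_I=\sigma$.

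The *stratified gain* $\gamma(\beta,W)$ and the *stratified advantage* are defined by replacing $\Lambda$ with a uniformly random balanced committee. We have
$$\gamma=\mathrm{gain}\ \text{ for 1-bets},\qquad |\gamma-\mathrm{gain}|\le t^2/B\ \text{ for $t$-bets}.\tag{1}$$
For the inequality, recall that $j$ draws with and without replacement from an urn of size at least $B$ differ by at most $j^2/(2B)$ in total variation. So on $T$ both lotteries are within $t^2/(2B)$ of independent coins of bias $\rho$. For claims about $t$-bets we choose $B\ge2t^2/\varepsilon$. It is then enough to bound the stratified advantage.

**Isolation.** Valiant and Vazirani [1986] give a randomized polynomial-time map from formulas to 3-CNF formulas that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. Hence, if the assignment of a uniquely satisfiable 3-CNF formula can be found in randomized polynomial time, then $\mathrm{NP}=\mathrm{RP}$.

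Throughout, we ignore exponentially small errors from sampling and from rounding roots of unity.

## 3 Hiding the Winning Committee

We first turn constraints into ballots without introducing any further candidates.

**Lemma 1.** *Fix $R$, and let $N\ge R+2$. Suppose we are given constraints on $y\in\mathbb Z_Q^N$, each reading at most $R$ coordinates, with positive integer weights of total $\Omega$. Let $p(y)$ be the weight violated by $y$. In time $\mathrm{poly}(N,\Omega)$ one can construct a ranking profile and an approval profile on $C_{[N]}$ with the following property.*

*If $p$ has a unique minimizer $y^*$, then $W(y^*)$ is the unique optimal committee under the four additive rules. If also $p(y^*)=0$, the same holds under all six rules.*

**Proof.** Attach each constraint to one $R$-set $I\subseteq[N]$ containing the coordinates it reads. Then $p(y)=\sum_I p_I(y|_I)$ with $0\le p_I\le\Omega$. We specify a prefix of each ranking and complete it arbitrarily.

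- **Block 1.** There is one voter for every choice of:
  - an $R$-set $I$, an assignment $\sigma\in\mathbb Z_Q^I$ and an order $\pi$ of $H_\sigma$;
  - an ordered pair $(v,v')$ of distinct indices outside $I$ and an order $\pi'$ of $C_v\cup C_{v'}$;
  - a number $\nu\in[\Omega]$.

  Her ranking begins with $\pi$. If $\nu\le p_I(\sigma)$, she is *penalized* and continues with $\pi'$. Otherwise she continues with $C_v$ and then $C_{v'}$, each in the order induced by $\pi'$. Let $n_0$ be the size of this block.

- **Block 2.** For every $(R+1)$-set $J$ and every order of $C_J$, there are $\mu=mn_0$ voters who begin with that order.

Put $r=(R+1)g$. In the approval profile, each voter approves her first $r+1$ candidates.

We use the following fact. In a random order of $U$ objects of which $j\ge1$ are marked, the expected number preceding the first marked one is $(U-j)/(j+1)$.

*Balanced committees.* Consider $W(y)$. Every voter finds her favorite member within her specified prefix.

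Suppose first that nobody is penalized. Every Borda dissatisfaction is then at most $r$. The multiset of prefixes is invariant under all permutations of the candidates that preserve the partition into groups. These permutations act transitively on pairs consisting of a balanced committee and one of its members. So the $\ell_1$ score is a number $a_0$ independent of $y$, and each member is the favorite of exactly $n/k$ voters.

Now restore the penalties. They matter only for voters with $\sigma=y|_I$, since all other voters of Block 1 find a member in $H_\sigma$. For voters with $\sigma=y|_I$, fix $I,\pi,\nu$ and the unordered pair $\{v,v'\}$. Let $\pi'$ and the order of the pair vary.

- Without the penalty, the mean dissatisfaction is $Rg+g/(b+1)$, and no dissatisfaction exceeds $r$.
- With the penalty, the mean is the larger number $Rg+2g/(2b+1)$. A positive fraction of these voters, depending only on $b$ and $B$, have dissatisfaction above $r$.
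- In both cases, each of the $2b$ members in $C_v\cup C_{v'}$ is the favorite equally often.

Thus the loads remain $n/k$, and the Monroe and CC scores of $W(y)$ agree in all three versions. Its $\ell_1$ score is $a_0+a_1p(y)$ and its approval score is $a_2p(y)$, where $a_1,a_2>0$ do not depend on $y$. Its $\ell_\infty$ score is at most $r$ if and only if $p(y)=0$.

*Unbalanced committees.* Let $W$ be unbalanced, and put $j_J=|W\cap C_J|$ for $(R+1)$-sets $J$. The average of $j_J$ is $(R+1)b$. The $R+1$ groups with the fewest members give a set with $j_J<(R+1)b$, so that $C_J$ contains at least $r+1$ non-members.

Hence at least $\mu$ voters have dissatisfaction above $r$. The $\ell_\infty$ score of $W$ therefore exceeds $r$. Its approval score is at least $\mu$, whereas a balanced committee has approval score at most $n_0$.

For the $\ell_1$ score, put $U=(R+1)B$. The mean dissatisfaction over the orders of $C_J$ is at least $(U-j_J)/(j_J+1)$, even when $j_J=0$. This expression is strictly convex in $j_J$. By Jensen's inequality, one copy of the orders in Block 2 costs strictly more for $W$ than for a balanced committee. Costs are integers, so the difference over Block 2 is at least $\mu$. This exceeds the entire cost of Block 1, and the lemma follows. ∎

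Next we encode a Boolean vector so that the encoding can be checked locally, while any $t$ coordinates are scrambled. Masking the wires of a computation is an idea from private circuits [Ishai et al., 2003], and the set system below is a design in the style of Nisan and Wigderson [1994]. Free masks would create many optimal committees. Our masks are therefore the outputs of the same computation that they conceal.

**Lemma 2.** *Fix $t$. For every $h$ there are $N=\Theta(h^2)$, $M\le N$, and an encoding $y(Z,w)\in\mathbb Z_Q^N$ of vectors $w\in\{0,1\}^h$, indexed by matrices $Z\in\mathbb Z_Q^{M\times h}$, such that:*

1. *Each bit $w_l$ can be decoded from $2t+1$ fixed coordinates. Given $Z$, one can compute in polynomial time constraints, each reading at most $3(2t+1)$ coordinates, whose solutions are exactly the vectors $y(Z,w)$.*
2. *If $w_l=0$, then $y(Z,w)$ does not depend on column $l$ of $Z$.*
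3. *Let $\lambda\in\mathbb Z_Q^N$ have between $1$ and $t$ nonzero entries. There are a function $\kappa$ and a matrix $A$, some row of which has no zero entry, such that for all $Z$ and $w$,*
$$\lambda\cdot y(Z,w)=\kappa(w)+\sum_{s,l}A_{sl}\,w_l\,Z_{sl}.$$

**Proof.** Choose a prime $P$ with $(2t+1)h\le P\le2(2t+1)h$. Index the rows of $Z$ by the $M=2tP$ *seeds* $s\in[2t]\times\mathbb Z_P$. Introduce an input *wire* $l$ with value $w_l$ for each $l\in[h]$. For each seed $s$ and each $l$, introduce a wire $(s,l)$ with value $\sum_{l'\le l}Z_{sl'}w_{l'}$.

There are $h(M+1)\le P^2$ wires. So we can give each wire $u$ its own line
$$\Gamma(u)=\{(x,\alpha x+\alpha'):x\in[2t]\},\qquad \alpha,\alpha'\in\mathbb Z_P.$$
Distinct lines share at most one seed. The encoding has one coordinate per seed and one per wire:
$$y_s=\sum_l Z_{sl}w_l,\qquad y_u=\mathrm{value}(u)+\sum_{s\in\Gamma(u)}y_s.$$
Property 2 is immediate.

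For property 1, decode wire $u$ of an arbitrary vector $y$ as $D(u)=y_u-\sum_{s\in\Gamma(u)}y_s$. With $D(s,0)=0$, impose
$$D(l)\in\{0,1\},\qquad D(s,l)=D(s,l-1)+Z_{sl}D(l),\qquad D(s,h)=y_s.$$
Every $y(Z,w)$ satisfies these constraints. Conversely, in any solution the bits $w_l=D(l)$ determine all decoded values, then all $y_s$, and then all $y_u$.

For property 3, the displayed form follows from the definition, and it remains to find the row. If $\lambda$ is supported on seeds, take any $s$ in its support. Every entry of row $s$ is then $\lambda_s$.

Otherwise take a wire $u$ in the support. Discard from $\Gamma(u)$ each seed that belongs to the support, lies on the line of another wire in the support, or is the first index of a wire in the support. The wire $u$ causes at most one discard, and every other element of the support causes at most two. So one of the $2t$ seeds survives, and every entry of its row is $\lambda_u$. ∎

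## 4 Guessing without an Oracle

Let $\omega=\exp(2\pi\sqrt{-1}/Q)$. For $f:\mathbb Z_Q^a\to\mathbb C$, write $\hat f(\alpha)=\mathbb E_z f(z)\omega^{-\alpha\cdot z}$. The next lemma is the algorithm of Goldreich and Levin [1989] and Kushilevitz and Mansour [1993]. We recall its proof in the form we need.

**Lemma 3.** *Suppose that a randomized procedure, given $z$, returns a number of modulus at most $1$ with expectation $f(z)$. With $\mathrm{poly}(a,1/\theta)$ time and calls, one can compute a list that, with probability at least $2/3$, contains every $\alpha$ with $|\hat f(\alpha)|\ge\theta$.*

**Proof.** By Parseval's identity, the *mass* of a prefix $\alpha\in\mathbb Z_Q^j$ is
$$\sum_{\alpha'}|\hat f(\alpha,\alpha')|^2=\mathbb E_{x,x',u}\Big[f(x,u)\overline{f(x',u)}\,\omega^{-\alpha\cdot(x-x')}\Big].$$
Sampling with independent calls estimates it within $\theta^2/4$, with exponentially small failure probability. Extend prefixes one symbol at a time, keeping those whose estimate is at least $3\theta^2/4$.

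If all estimates are accurate, every desired $\alpha$ survives. The masses at each length sum to at most $1$, so at most $2/\theta^2$ prefixes of each length are kept. We abort if there are more. ∎

**Proof of Theorem 1.** Our elections will have $n=\mathrm{poly}(m)$. By (1), it suffices to refute an algorithm whose $t$-bets have stratified advantage at least $m^{-c}$ on them, for arbitrary constants $c$ and $t$.

Let $\varphi$ be a 3-CNF formula with a unique satisfying assignment $w\in\{0,1\}^h$. Adding variables forced to $0$, we may assume that $h$ is large. For each $Z$, take the constraints of Lemma 2 together with the clauses of $\varphi$ on the decoded bits, all with weight $1$. Their only solution is $y(Z,w)$. Lemma 1 gives an election $E_Z$, computable from $\varphi$ and $Z$, whose unique optimal committee is $W(y(Z,w))$.

Let $G_Z(y)$ be the expectation of $\gamma(\beta,W(y))$, where $\beta$ is the algorithm's bet on $E_Z$. This function has mean zero over $y$, and it is an average of functions of at most $t$ coordinates. Therefore
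$$G_Z(y)=\sum_\lambda f_\lambda(Z)\,\omega^{\lambda\cdot y},\qquad f_\lambda(Z)=\mathbb E_y\,G_Z(y)\,\omega^{-\lambda\cdot y},$$
where the sum is over the at most $(NQ)^t$ vectors $\lambda$ with between $1$ and $t$ nonzero entries.

We can sample $f_\lambda(Z)$ without knowing $w$. Run the algorithm on $E_Z$, draw a uniform $y$, and return $\gamma(\beta,W(y))\omega^{-\lambda\cdot y}$.

By assumption, $G_Z(y(Z,w))\ge m^{-c}$ for every $Z$. Hence some $\lambda$ satisfies
$$\big|\mathbb E_Z\,f_\lambda(Z)\,\omega^{\lambda\cdot y(Z,w)}\big|\ge\theta:=m^{-c}(NQ)^{-t}.$$
By property 3 of Lemma 2, this says that $|\hat f_\lambda(\alpha)|\ge\theta$ for the matrix $\alpha=(-A_{sl}w_l)_{s,l}$. In one row of $\alpha$, the nonzero entries are exactly at the positions with $w_l=1$.

Apply Lemma 3 to every $f_\lambda$. For each row of each listed matrix, test whether the indicator vector of its support satisfies $\varphi$. This finds $w$ in polynomial time with probability at least $2/3$, so $\mathrm{NP}=\mathrm{RP}$. ∎

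## 5 Guessing with an NP Oracle

In the elections of Section 4, a single NP call decides any candidate. We now use elections with many possible optimal scores, and show that few calls cannot separate nearby ones.

The argument draws on the easy–hard method of Kadin [1988], the maximal answer strings of Krentel [1988] and the mind-change technique [Beigel, 1991]. Chang, Kadin and Rohatgi [1995] proved related limits on randomized reductions in the Boolean hierarchy. We begin with a standard minimax argument.

**Lemma 4.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $K$ be a polynomial. For infinitely many $d$ there are distributions $\mu_0$ on unsatisfiable and $\mu_1$ on uniquely satisfiable 3-CNF formulas in $d$ variables such that every nondeterministic circuit of size at most $K(d)$ satisfies*
$$\Pr_{\mu_1}[\text{accept}]\ge\Pr_{\mu_0}[\text{accept}]-1/K(d).$$

**Proof.** Suppose that this fails for all large $d$. Consider the game in which one player picks an unsatisfiable and a uniquely satisfiable formula, and the other picks a circuit. By the minimax theorem, some distribution on circuits accepts every unsatisfiable formula with probability at least $1/K(d)$ higher than every uniquely satisfiable one.

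There are $2^{O(d^3)}$ formulas, so a polynomial-size sample of circuits approximates all these probabilities within $1/(3K(d))$. Requiring sufficiently many sampled circuits to accept gives a polynomial-size nondeterministic circuit. It accepts all unsatisfiable formulas and no uniquely satisfiable one.

Now repeat the isolation map polynomially often, and fix its coins so that every satisfiable input of a given length has a uniquely satisfiable image. An input is then unsatisfiable exactly when all its images are accepted. Thus $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. ∎

A *ladder* is a polynomial-time construction that takes 3-CNF formulas $\varphi_1,\dots,\varphi_L$ in $d$ variables and a random string $Z$, and returns an election. The candidate set, the distribution of $Z$ and the number $L\le\mathrm{poly}(d)$ depend only on $d$.

A ladder comes with committees $W_0,\dots,W_L$, where $W_j$ is a function of $Z$ and of vectors $x^1,\dots,x^j\in\{0,1\}^d$. We require that $W_i$ be the unique optimal committee whenever $\varphi_1,\dots,\varphi_i$ have unique satisfying assignments $x^1,\dots,x^i$ and the remaining formulas are unsatisfiable. Such an election is a *rung*.

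The ladder is *$(\Delta,\xi)$-mixing*, for $1\le\Delta\le L$, if for all $x^1,\dots,x^L$ and every interval $X\subseteq[L]$ of length $\Delta$,
$$\mathbb E_Z\max_\beta\frac1\Delta\sum_{j\in X}\gamma(\beta,W_j)\le\xi,$$
where $\beta$ ranges over the $t$-bets.

**Lemma 5.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Consider a $(\Delta,\xi)$-mixing ladder and a randomized polynomial-time algorithm that makes at most $q=q(d)$ NP calls on its rungs and outputs a $t$-bet. For infinitely many $d$, there is a rung on which the stratified advantage is at most $\xi+2^{q+3}\Delta/L$.*

**Proof.** By truncating and padding, assume that the algorithm makes exactly $q$ calls and outputs a bet in polynomial time, whatever input and answers it receives.

Fix its input and coins. Read an answer string as an integer $a\in[0,2^q)$, with the first answer most significant, and let $\beta(a)$ be the resulting bet. Call $a$ *plausible* if every query that it answers with "yes" is a yes-instance. Plausibility is an NP property. The true answer string $a^*$ is the largest plausible one, because a larger string first departs from it with a false "yes".

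Consequently, for any function $\tau$ from bets to $[0,1]$,
$$F:=a^*+\tau(\beta(a^*))=\max_{a\text{ plausible}}\big(a+\tau(\beta(a))\big).$$
We use $\tau=0$ and $\tau=(1+\gamma(\cdot,W))/2$ for a fixed committee $W$.

Fix $Z$, the coins and all formulas but one. For every $\theta$, the condition $F\ge\theta$ on the remaining formula is then recognized by a nondeterministic circuit of polynomial size. Let $K(d)\ge L$ be a polynomial bounding this size, and take $d,\mu_0,\mu_1$ from Lemma 4. Since $\mathbb EF=\int_0^{2^q}\Pr[F\ge\theta]\,d\theta$, we obtain
$$\mathbb E_{\mu_1}F\ge\mathbb E_{\mu_0}F-\eta,\qquad \eta:=2^q/L.\tag{2}$$

In *experiment $i$*, draw the first $i$ formulas from $\mu_1$ and the others from $\mu_0$, independently of each other, of $Z$ and of the coins. Let $\bar a_i$ be the expectation of $a^*$. For $j\le i$, let $G(i,j)$ be the expected stratified gain of the algorithm's bet on $W_j$. If $\delta$ is the least stratified advantage on a rung, then $G(j,j)\ge\delta$.

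Experiments $i-1$ and $i$ differ only in the $i$th formula, and for $j<i$ the committee $W_j$ does not depend on that formula. Hence (2) gives
$$\bar a_i\ge\bar a_{i-1}-\eta,\tag{3}$$
$$\bar a_i+\tfrac12G(i,j)\ge\bar a_{i-1}+\tfrac12G(i-1,j)-\eta\qquad(j<i).\tag{4}$$

All $\bar a_i$ lie in $[0,2^q]$. So some positive multiple $i\le L$ of $\Delta$ satisfies
$$\bar a_i-\bar a_{i-\Delta}\le 2^q/\lfloor L/\Delta\rfloor\le2\Delta\eta.$$
For $i-\Delta<j\le i$, inequality (3) now yields $\bar a_i-\bar a_j\le3\Delta\eta$. Summing (4) from $j+1$ to $i$ gives
$$G(i,j)\ge G(j,j)-2(\bar a_i-\bar a_j)-2\Delta\eta\ge\delta-8\Delta\eta.$$
By the mixing property, the average of $G(i,j)$ over these $j$ is at most $\xi$. Thus $\delta\le\xi+8\Delta\eta$. ∎

Both of our ladders use the following formula $\Phi$. It has $h=L(d+1)$ variables, namely $e_j$ and $x_{j,l}$ for $j\in[L]$ and $l\in[d]$. Its clauses have at most four literals and express
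$$e_j\Rightarrow e_{j-1}\ \ (j>1),\qquad e_j\Rightarrow\varphi_j(x_{j,1},\dots,x_{j,d}),\qquad \neg e_j\Rightarrow\neg x_{j,l}.$$
Let $w^j$ be the assignment that sets $e_1,\dots,e_j$ to $1$, gives the first $j$ formulas the assignments $x^1,\dots,x^j$, and is $0$ elsewhere. On a rung with $i$ satisfiable formulas, the satisfying assignments of $\Phi$ are exactly $w^0,\dots,w^i$.

**Proof of Theorem 2.** Take $L=d^2$, and apply Lemma 2 to the variables of $\Phi$ with a uniform $Z$. Then $m=\Theta(d^6)$. Give weight $L+1$ to each constraint of that lemma and to each clause of $\Phi$ on the decoded bits. Add the constraints $e_j=1$, each with weight $1$. Every constraint reads at most $4(2t+1)$ coordinates.

On a rung with $i$ satisfiable formulas, $y(Z,w^j)$ violates weight $L-j$ for $j\le i$, and every other vector violates weight at least $L+1$. Lemma 1 therefore gives a ladder with $W_j=W(y(Z,w^j))$ for each additive rule.

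We check the mixing property. Fix at most $t$ coordinates, and fix all columns of $Z$ except that of $e_j$. By property 2 of Lemma 2, this fixes $W_1,\dots,W_{j-1}$. Since $w^j$ has $e_j=1$, property 3 shows that every nontrivial character of the chosen coordinates of $y(Z,w^j)$ has expectation zero. These coordinates are thus uniform.

It follows that, for a fixed bet, the variables $\gamma(\beta,W_j)\in[-1,1]$ for $j\in[L]$ are independent and have mean zero. There are $m^{O(1)}$ bets. Hoeffding's inequality and a union bound show that the ladder is $(\Delta,\xi)$-mixing with $\xi=O(\sqrt{\log m/\Delta})$.

Choose $\Delta=d$. As $2^q\le m^{1/10}$, Lemma 5 gives arbitrarily large rungs with stratified advantage at most
$$O\big(m^{-1/12}\sqrt{\log m}\big)+O\big(m^{1/10-1/6}\big)=o(m^{-1/20}).$$
Both claims follow from (1). ∎

**Proof of Theorem 3.** *Upper bound.* A random committee misses the top $s$ candidates of a voter with probability at most $(1-\rho)^s\le e^{-\rho s}$. By a union bound, the optimal $\ell_\infty$-CC score is at most $(\ln n)/\rho$. Binary search finds it with $\log\log n+O(1)$ calls. One more call asks whether a committee with this score contains the given candidate.

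*Lower bound.* Take $L=\lceil\log d\rceil$. This ladder uses no random string. It has $N=h+1$ groups, with one coordinate $y_0$ and one coordinate $y_l$ for each variable $l$ of $\Phi$. Variable $l$ is decoded as $y_l-y_0$.

The *hard* constraints say that the decoded values are Boolean and satisfy the clauses of $\Phi$. They also say, for $0\le j\le L$, that $e_j=1$ and $e_{j+1}=0$ imply $y_0=j \bmod Q$. Here $e_0=1$ and $e_{L+1}=0$. On a rung with $i$ satisfiable formulas, their solutions are $y^0,\dots,y^i$, where
$$y^j_0=j,\qquad y^j_l=j+w^j_l\pmod Q.$$
Put $W_j=W(y^j)$. The *soft* constraints are $e_j=1$ for $j\in[L]$. Every constraint reads at most five coordinates. Give each hard constraint *length* $L+6$, and give the soft constraint $e_j=1$ length $L+6-j$.

The voters are as follows, with rankings again completed arbitrarily.

- **Block 1.** For each constraint of length $s$ that reads the coordinates $I$, fix a set $J\supseteq I$ of size $s$. For each $\sigma\in\mathbb Z_Q^J$ violating the constraint, add $k$ voters with
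$$H_\sigma\cap C_I\ \succ\ H_\sigma\setminus C_I\ \succ\ C_J\setminus H_\sigma.$$
- **Block 2.** For each set $X$ of $g+1$ candidates from one group, each set $J$ of $L+6$ cyclically consecutive groups, and each $Y\subseteq C_J$, add $k$ voters with $X\succ Y\setminus X$.
- **Block 3.** Let $n_0$ be the number of voters so far. For each pair of groups and each order of their union, add $n_0$ voters who begin with that order.

An unbalanced committee misses some set $X$ from Block 2. By averaging, some $L+6$ consecutive groups contain a set $Y$ of at least $(L+6)g$ non-members. So its score is at least $(L+6)g$.

For a balanced committee, dissatisfactions in Blocks 2 and 3 are at most $2g$. In Block 1, a satisfied constraint causes dissatisfaction below $5g$. A violated constraint of length $s$ causes maximum dissatisfaction exactly $sg$.

Hence, for $j\le i$, the CC score of $W_j$ is $(L+5-j)g$ if $j<L$, and below $5g$ if $j=L$. Every other committee has score at least $(L+6)g$. So $W_i$ is the unique CC winner.

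For Monroe, first assign everybody to her favorite in $W_i$. Block 3 loads all members equally, so the total excess over the integer $n/k$ is at most $n_0$. For any two members $c,c'$, at least $n_0$ voters of Block 3 rank $c$ first and $c'$ second. Moving such voters equalizes the loads and gives each moved voter dissatisfaction $1$. Thus $W_i$ is also the unique Monroe winner.

We check the mixing property for $1$-bets. The stratified gain of such a bet is a function of one coordinate, is bounded by $1$ in absolute value, and sums to zero over $\mathbb Z_Q$. As $j$ increases, each bit $w^j_l$ changes at most once. Over an interval, each coordinate of $y^j$ therefore forms at most two runs of consecutive residues. Each run contributes at most $Q$, so the ladder is $(\Delta,2Q/\Delta)$-mixing.

Finally, $n\le\mathrm{poly}(d)\,2^{O(L)}\le2^{c_0L}$ for a constant $c_0$, and this is polynomial in $m$. The budget of calls thus satisfies $2^q\le c_0L2^{-c}$. Lemma 5 gives arbitrarily large rungs with advantage at most
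$$2Q/\Delta+8c_0\Delta2^{-c}.$$
This is less than $\varepsilon$ for $\Delta=\lceil8Q/\varepsilon\rceil$ and a large constant $c$. ∎

We end with two consequences. The first applies to any heuristic that outputs a committee or a shortlist.

**Corollary 1.** *For the rules, algorithms and assumption of Theorem 1, no algorithm outputs a set $S$ with either of the following guarantees on all sufficiently large $\rho$-elections, where $W$ is the optimal committee:*

1. *$\mathbb E\big[|S\cap W|-\rho|S|\big]\ge(nm)^{-c}$.*
2. *$S$ meets $W$ with probability at least $\varepsilon$ higher than a uniformly random set of the same size.*

*The same holds in the setting of Theorem 2, with $m^{19/20}$ in place of $(nm)^{-c}$.*

**Proof.** For the first guarantee, draw a random candidate. Bet that she wins if she is in $S$, and place the empty bet otherwise. The advantage is $\mathbb E[|S\cap W|-\rho|S|]/m$.

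For the second, choose $t$ with $(1-\rho)^t\le\varepsilon/2$. Sets larger than $t$ beat a random set by at most $\varepsilon/2$. So bet that $S$ meets $W$ if $|S|\le t$, and place the empty bet otherwise. The advantage is at least $\varepsilon/2$. ∎

**Corollary 2.** *If $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, then Candidate Winner for $\ell_\infty$-Borda CC with $k=\rho m$ is not $\Theta_2^P$-hard under polynomial-time many-one reductions.*

**Proof.** Otherwise Candidate Winner for approval CC would reduce to it. By Theorem 3, that problem could then be solved with $O(\log\log m)$ calls when $n=\mathrm{poly}(m)$, contradicting Theorem 2. ∎

## 6 Concluding Remarks

For committees of linear size, and under the stated assumptions, letting an algorithm choose the candidate does not allow it to beat a lottery noticeably. This covers, in particular, the greedy heuristics with a forced candidate that Sonar et al. proposed to study. The bounds concern the worst case and do not predict behavior on real preference data.

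Several questions remain. For $\ell_\infty$-Borda Monroe with polynomially many voters, we only place the number of calls needed between $\log\log n-O(1)$ and $\log m+O(1)$. We have not optimized the constants in Theorem 2. Finally, our constructions use groups of constant size, and it would be interesting to determine the thresholds when $k=o(m)$.
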